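# On the Memory of Beale's Method for Minimizing a Convex Quadratic Function

Claude

*Autonomous unpublished manuscript*

SUMMARY

Beale's method for convex quadratic programming introduces free variables, each defined in terms of earlier ones. We ask how much of the past these variables can retain. In exact arithmetic and with the largest-coefficient rule, the method is shown to produce trial solutions with $2^{2^{\Omega(n)}}$ digits on problems with $n$ variables, $O(n)$-digit coefficients and a quadratic part of rank 4. This is the worst possible, apart from the constant in the top exponent. With the same rule and rank 5, it is EXPTIME-hard to decide whether a given variable is positive in the optimal solution returned. If instead all the free variables are renewed in column order whenever a constraint is met, the number of digits is at most singly exponential.

## 1. *Introduction*

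A tableau of the Simplex Method is determined by its basis. Its entries are ratios of minors of the data, so their lengths stay polynomially bounded however long the calculation lasts (Edmonds, 1967). The extension to convex quadratic functions by Beale (1955) is different, because it manufactures new variables as it proceeds. Beale noticed that their number has no evident bound, and gave a termination proof that does not depend on what they are. This paper asks how complicated they can become. The method has been compared with others (van de Panne & Whinston, 1966) and reorganized for computation (Land & Morton, 1973), but this question does not seem to have been raised.

The closest results concern methods whose state has a short description. Klee & Minty (1972) showed that the largest-coefficient rule can take exponentially many steps in linear programming. Following Disser & Skutella (2015) and Adler, Papadimitriou & Rubinstein (2014), Fearnley & Savani (2015) proved that predicting its output is PSPACE-complete. Beale's method inherits both lower bounds. For Wolfe's minimum-norm-point method, De Loera, Haddock & Rademacher (2020) gave an exponential example, and Disser & Mosis (2026) proved that predicting its path under the original insertion rule is PSPACE-hard. We show that Beale's method goes beyond these bounds: it can need doubly exponential space when its numbers are written out, and predicting it is EXPTIME-hard. Our examples use exact arithmetic, the pivot rules named in Section 2, and objectives that are convex but not strictly convex.

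In Section 2 the method is recalled. In Section 3 we show how a single inequality can be made to perform a prescribed operation on the free variables.

In Section 4 a list of such operations is repeated exponentially often within one problem. The use of a Klee–Minty-type construction as a clock follows Fearnley & Savani.

In Section 5 the list is chosen to square a number, which gives doubly exponential growth. Repeated squaring is a familiar source of long solutions in semidefinite programming (see Pataki & Touzov, 2021). Here the solution is short and only the route to it is at fault.

In Section 6 the list is chosen to perform one step of a Turing machine. The tape is coded in rational numbers, as in Moore (1990) and Koiran, Cosnard & Garzon (1994).

In Section 7 we give upper bounds.

## 2. *Outline of Beale's Method*

A convex quadratic function $C$ is to be minimized over $n$ non-negative, or *restricted*, variables satisfying linear equations. The data are rational, and a basic feasible solution is given. The *length* of a rational number is the number of binary digits in its numerator and denominator, in lowest terms.

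At each stage there are $N$ nonbasic variables $z_k$, restricted or *free*, which vanish at the trial solution. The tableau expresses the other restricted variables in terms of these, together with

$$C=c+2\sum_k c_kz_k+\sum_{k,l}c_{kl}z_kz_l .$$

The *eligible* variables are the free ones with $c_k\ne0$. If there are none, $C$ is in *standard form*, and the eligible variables are the restricted ones with $c_k<0$. The method stops when nothing is eligible.

In a step, an eligible $z_p$ is changed so as to decrease $C$. If a basic restricted variable reaches zero while $C$ is still decreasing, it replaces $z_p$, and we call the step *blocked*. Otherwise $z_p$ is replaced by the new free variable $\frac12\partial C/\partial z_p$. Beale's Lemmas 1 and 2 say that

$$c_k=0\quad\text{and}\quad c_{kl}=0\ \ (l\ne k)\tag{2.1}$$

for every free $z_k$ introduced since the last blocked step.

The *largest-coefficient rule* takes the eligible variable with the largest $|c_k|$. Sections 3 to 6 use this rule. They remain valid if free variables are chosen by the largest $c_k^2/c_{kk}$, or restricted variables by the smallest subscript, or both.

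Suppose in particular that $C=|y-v|^2$ with $y\in\mathbb R^r$, and that the nonbasic variables are $r$ affine functions of $y$. Call their gradients $f_k$ the *normals*, and let the vectors $d_k$ form the dual basis. A step in $z_p$ moves $y$ along $d_p$, and at the trial solution

$$c_k=d_k\cdot(y-v),\qquad c_{kl}=d_k\cdot d_l .$$

The new free variable is $d_p\cdot(y-v)$. So an unblocked step replaces $f_p$ by the vector that is orthogonal to the other normals and has scalar product 1 with $f_p$. If $f_p$ is already orthogonal to the others, this vector is

$$f_p^*=f_p/|f_p|^2 .$$

The sign of a free variable is immaterial, and we choose it as convenient.

## 3. *Operations on the Free Variables*

Let $e_0,\dots,e_s$ be the unit vectors of $\mathbb R^r$, where $s=r-1$. A *frame* is a list $f_0,\dots,f_s$ of mutually orthogonal nonzero rational vectors. It is *$\eta$-regular* if, for all $k$,

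$$\tfrac12\le|f_k|\le2,\qquad \bigl|\,f_k/|f_k|-e_k\bigr|\le\eta .$$

To *orthogonalize* a list means to apply the Gram–Schmidt process without normalizing.

A *gate* consists of a rational affine function $g$ and rational points $v,v'$, with $g(0)>0$ and $g(v')>0$. It acts on a frame as follows. Start at $y=0$, with free nonbasic variables $f_k\cdot y$ and the single restricted variable $g(y)$. Minimize $|y-v|^2$ by Beale's method. Then keep the nonbasic variables and minimize $|y-v'|^2$. The process ends at $v'$ with all nonbasic variables free, and their normals are the output. In every run considered below, $g$ is positive whenever it is basic, so degeneracy does not arise.

*Lemma 1.* There is an $\eta_0>0$, depending only on $r$, such that each of the following operations is performed on all $\eta_0$-regular frames by one or two gates that do not depend on the frame.

(a) *Inversion:* replace every $f_k$ by $f_k^*$.

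(b) Given $j$, a rational vector $a$ with $|a-e_j|\le\eta_0$, and an ordering $k_1,\dots,k_s$ of the other subscripts, replace $f_j,f_{k_1},\dots,f_{k_s}$ by the orthogonalization $a,h_1,\dots,h_s$ of $a,f_{k_1},\dots,f_{k_s}$.

*Proof.*—For (a) take $g=1$, and let $v=v'$ be any nonzero vector whose coordinates agree in absolute value within a factor 2. If the directions of the $f_k$ are near the axes, then every $f_k\cdot v\neq0$. By orthogonality each variable is replaced exactly once.

For (b) take

$$g=1-a\cdot y,\qquad v_j=2,\qquad v_{k_l}=8^{\,l-r},\qquad v'=v-2a^* .$$

First suppose that $a=e_j$ and that each $f_k$ is a multiple of $e_k$. Then $|c_k|=|v_k-y_k|/|f_k|$ and $c_k^2/c_{kk}=(v_k-y_k)^2$. The lengths $|f_k|$ differ by a factor of at most 4, so variable $j$ is taken first, and its step is blocked halfway. The variables $k_s,\dots,k_1$ follow in that order.

All these comparisons are strict, and by (2.1) a variable that has been replaced is not eligible again. By continuity and compactness, the same sequence occurs for all the permitted $a$ and frames if $\eta_0$ is small.

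When variable $k_l$ is taken, the other normals are, inductively,

$$-a,\ f_{k_1},\dots,f_{k_{l-1}},\ h^*_{l+1},\dots,h^*_s .$$

These are orthogonal to $h_l$, and $h_l^*\cdot f_{k_l}=1$, so the new normal is $h_l^*$. We arrive at the point of $g=0$ nearest to $v$, which is optimal because $g(v)<0$.

The same point is the nearest to $v'$, so $C$ stays in standard form when the target is changed. But $g(v')=g(v)+2>0$. Hence $g$ is increased, $y$ moves to $v'$, and the new free variable has normal $a^*$. The frame is now $a^*,h_1^*,\dots,h_s^*$, with directions near the axes, and an inversion completes the operation. ∎

These operations can be combined to give linear maps. For $p\in\mathbb Q^s$ put

$$E_px=(x,-p\cdot x),\qquad G_p=I+pp^T .$$

For a nonsingular $s\times s$ matrix $X$, let $[X]_p$ be the frame consisting of the orthogonalized columns of $E_pX$, followed by $(p,1)$. Write $[X]$ for $[X]_0$. Rows and columns are numbered from 0.

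By a *tilt to $q$* we mean operation (b) with $j=s$, $a=(q,1)$ and the natural ordering. Since $E_q^TE_p=I+qp^T$, the orthogonal projection of $E_px$ on the range of $E_q$ is $E_qG_q^{-1}(I+qp^T)x$. Also, multiplying a matrix on the right by a unit upper triangular matrix does not change its orthogonalization. So the tilt has the effect

$$[X]_p\ \longmapsto\ [\,G_q^{-1}(I+qp^T)X\,]_q .\tag{3.1}$$

The gates used depend on $q$ but not on $p$.

Fix $\eta\le\eta_0$, and call a frame *safe* if it is $\frac12\eta$-regular and its vectors have lengths between $2/3$ and $3/2$. If $|p|,|q|\le\beta$, a tilt changes the directions by $O(\beta)$ and the lengths by factors $1+O(\beta)$. Therefore, for sufficiently small $\beta$, a bounded number of tilts and inversions starting from a safe frame $[X]$ meets only $\eta$-regular frames. This justifies the uses of Lemma 1 inside the composite operations below.

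*Lemma 2.* If $\beta$ is sufficiently small and $|p|,|q|\le\beta$, then each of the maps taking $[X]$ to

$$[G_p^{-1}X],\qquad [G_pX],\qquad [(I+qp^T)X]$$

is performed on all safe frames by a list of boundedly many gates. The same holds if the brackets refer to any other fixed order of orthogonalization.

*Proof.*—For the first map, tilt to $p$ and then to 0.

For the second we may assume that $X$ has orthogonal columns, so that inversion gives $X^{-T}$. Now perform the first map with the order of the columns reversed. This gives a matrix $G_p^{-1}X^{-T}\Lambda$ with orthogonal columns, where $\Lambda$ is unit lower triangular. Another inversion gives $G_pX\Lambda^{-T}$. This has orthogonal columns and $\Lambda^{-T}$ is unit upper triangular, so it is the orthogonalization of $G_pX$.

For the third, multiply by $G_p$, tilt successively to $p$, $q$ and 0, and multiply by $G_q$. The last assertion follows by renumbering. ∎

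The points $v'$ of a list of gates can be made to sum to zero without changing its effect on the frame. If their sum is $u$, append two inversions, with $v'=c\mathbf 1$ and $v'=-c\mathbf 1-u$ for a large $c$. We then call the list *closed*.

## 4. *Repeating a List of Gates*

So far the objective and the inequality have been changed from outside. We now make the method change them itself.

*Lemma 3.* Let a closed list of $P$ gates, an $\eta_0$-regular frame $F$ and an integer $\nu\ge1$ be given. Suppose that, when the list is applied $2^\nu$ times starting from $F$, each $g$ is positive whenever it is basic. Then one can construct, in time polynomial in $\nu$ and the length of the data, a problem and a basic feasible solution with the following properties.

The problem has $2\nu+6P+r+2$ restricted variables, and $C$ is $|y|^2$ plus a linear function, where $y$ is an invertible affine function of $r$ of the variables. Beale's method generates $F$, runs through the list exactly $2^\nu$ times (each gate being translated to start where the last ended), and stops. Each pass uses at most $2P+2$ steps besides those of the gates.

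*Proof.*—Let the gates be $(g_k,v_k,v_k')$ for $k=1,\dots,P$. Put $J=2P+1$, $\tau_0=\tau_J=0$, and

$$\tau_{2k-1}=\tau_{2k-2}+v_k,\qquad \tau_{2k}=\tau_{2k-2}+v_k',\qquad \gamma_k(y)=g_k(y-\tau_{2k-2}).$$

Closure gives $\tau_{2P}=0$. The restricted variables are $b_0,\dots,b_s$ and the pairs $x_k,\bar x_k$ $(1\le k\le P)$, $w_h,\bar w_h$ $(1\le h\le J)$ and $\zeta_i,\bar\zeta_i$ $(1\le i\le\nu)$. With the abbreviations

$$y=\sum_i(b_i-R)f_i,\qquad S_i=\sum_h w_h+\zeta_1+\dots+\zeta_i,$$

the problem is to minimize $C=|y|^2-S_\nu$ subject to

$$\begin{aligned}
w_h+\bar w_h&=M+2(\tau_h-\tau_{h-1})\cdot y,\\
x_k&=\gamma_k(y)+\varepsilon(\bar w_{2k-1}+w_{2k+1}),\\
\bar x_k&=\gamma_k(y)+\varepsilon(w_{2k-1}+\bar w_{2k+1}),\\
\zeta_i+\bar\zeta_i&=3^iJM-2S_{i-1}.
\end{aligned}\tag{4.1}$$

Initially the $b_i$, $w_h$ and $\zeta_i$ are nonbasic.

*The constants.* In each half of a gate the distance to the target does not increase. This gives a bound $R_0$ for $|y|$ in all runs of the translated gates, independent of the frame. Take $R>2R_0$, so that $b_i=R+f_i^*\cdot y$ is positive in those runs. At the point of $\gamma_k=0$ nearest to a target $\tau$, the gradient of $|y-\tau|^2$ is $\mu\nabla\gamma_k$, where

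$$\mu=-2\gamma_k(\tau)/|\nabla\gamma_k|^2 .\tag{4.2}$$

Take $\varepsilon>0$ so that $\varepsilon|\mu|<\frac12$ for both targets of every gate with nonconstant $g$. Then take $M$ so large that $\varepsilon(w_h+\bar w_h)>1+|\gamma_k(y)|$ for all $h,k$ whenever $|y|\le2rR$. The starting solution is then feasible.

Assume for the moment that eligible restricted variables have the following priority: first the $b$'s and $x$'s, then the $w$ pairs in order, then the $\zeta$ pairs in order.

*The clock.* Summing the first equations of (4.1) gives $\sum(w_h+\bar w_h)=JM$. By induction $0\le S_i\le3^iJM$ on the feasible region, so $\zeta_i+\bar\zeta_i$ is always positive. Let $\zeta_i'$ be the nonbasic member of the $i$th pair, and let $\theta_i=(-1)^m$, where $m$ is the number of barred variables among $\zeta_i',\dots,\zeta_\nu'$. Substitution gives

$$S_\nu=\theta_1S_0+\sum_i\theta_i\zeta_i'+\text{constant}.$$

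Increasing $\zeta_i'$ leaves $y$ and the $w$'s fixed, and ends in an exchange with its partner. It is profitable just when $\theta_i=1$. The exchange for the least such $i$ reverses $\theta_1,\dots,\theta_i$. So these signs count in binary through all $2^\nu$ patterns, and $\theta_1$ alternates.

*A pass.* Suppose that $\theta_1=1$ and that the first $h$ of the $w$ pairs have been exchanged. Then

$$C=|y-\tau_h|^2+\sum_{l\le h}\bar w_l-\sum_{l>h}w_l-\sum_i\theta_i\zeta_i'+\text{constant}.\tag{4.3}$$

Any free variable created by a step in a $b$, an $x$ or a free variable has the form $d\cdot(y-\tau_h)$. It is thus a function of $y$ alone, and it keeps its normal when the pairs are exchanged. At the very start, with $h=0$, each $b_i$ is increased to $R$ and replaced by $f_i\cdot y$. This produces $y=0$ and the frame $F$.

For $h=2k-1$ and $h=2k$, both $\bar w_{2k-1}$ and $w_{2k+1}$ are nonbasic. So $x_k$ plays the part of $\gamma_k(y)$, and by (4.3) the method performs the corresponding half of gate $k$. Every other $x_l$, and every $\bar x_l$, contains a basic member of a $w$ pair, and is positive by the choice of $M$.

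In a standard form with $x_k$ nonbasic, the derivatives of $C$ for $\bar w_{2k-1}$ and $w_{2k+1}$ differ by $-\varepsilon\mu$ from the coefficients in (4.3). Their signs are unchanged. Hence $w_{h+1}$ is the variable taken when the half gate is finished.

This step does not move $y$. For if $h+1$ is even then $w_{h+1}$ occurs in no $x$, while if $h+1$ is odd then all the $x$'s are basic. In the latter case, $h=2k$ say, the variables $x_k$ and $x_{k+1}$ (where they exist) stay positive because $\gamma_k$ and $\gamma_{k+1}$ are positive at $\tau_{2k}$. Each of the other $x$'s contains a basic member of a pair that is not being changed. So in both cases the step is blocked by $\bar w_{h+1}$ alone, and $h$ increases by one.

When $h=J$ the list has been completed, $y=0$, and the clock moves if it can. With $\theta_1=-1$ the identity $S_0=JM-\sum\bar w_h$ shows that we are in the same position, with barred and unbarred $w$'s and $x$'s interchanged. There is therefore one pass for each of the $2^\nu$ patterns.

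*The priority.* Under the smallest-subscript rule we number the variables accordingly. For the largest-coefficient rule, note that in every standard form met above, the derivatives for the nonbasic $w$'s and $\zeta$'s lie between $\frac12$ and $\frac32$ in absolute value. Replace both members of the $l$th of these $J+\nu$ pairs by $4^lK$ times themselves. Here $1/K$ is chosen smaller than all the nonzero $|\mu|$ in (4.2), and smaller than the absolute values $2R|f_i|^2$ of the initial derivatives for the $b_i$. This produces the required priority. It does not affect the free variables, since none of the rescaled variables is ever replaced by one. ∎

## 5. *Doubly Exponential Growth*

*Theorem 1.* There is a constant $n_0$ such that, for every sufficiently large $\nu$, there is a convex quadratic problem with $2\nu+n_0$ variables, coefficients of length $O(\nu)$ and a quadratic part of rank 4, having the following property. From a specified basic feasible solution, Beale's method with the largest-coefficient rule stops after $O(2^\nu)$ steps, and one of its trial solutions has a coordinate of length at least $2^{2^\nu}$.

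*Proof.*—Take $r=4$ and $\eta=\eta_0$. Let $\beta$ be a small positive rational constant, and put $\gamma=\beta^2$. The frames displayed below have $f_3=e_3$, and we omit the last coordinate. Suppose that

$$f_0\parallel(1,t,0),\qquad f_1\parallel(-t,1,0),\qquad f_2\parallel(0,0,1).\tag{5.1}$$

Use Lemma 2 to apply $I+\gamma e_2e_1^T$, orthogonalizing in the order $0,2,1$. Then $f_0\parallel(1,t,\gamma t)$, and $f_2$ is parallel to

$$(1+t^2+\gamma^2t^2)e_2-\gamma t\,(1,t,\gamma t)=(-\gamma t,\,-\gamma t^2,\,1+t^2).$$

Next use Lemma 1(b) with $j=0$, $a=e_0$ and the ordering $3,2,1$. This gives

$$f_0=e_0,\qquad f_1\parallel(0,1,-t'),\qquad f_2\parallel(0,t',1),\qquad\text{where}\quad t'=-\frac{\gamma t^2}{1+t^2}.$$

We have recovered (5.1), with $t'$ for $t$ and the subscripts 0 and 2 interchanged. Let the list consist of these two operations, the same two with 0 and 2 interchanged, and the two closing inversions.

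Start from the vectors displayed in (5.1), with $t=t_0=\gamma\le\frac12$. The successive values of $t$ satisfy

$$0<|t_k|\le\gamma^{2^k}.\tag{5.2}$$

We must check that the frames remain safe. After either operation the directions are within $O(|t|)$ of the axes. When $t=0$ neither operation changes any length, except that one is reset to 1. By smoothness the other lengths change by factors $1+O(|t|)$ in general. Since $\sum|t_k|\le2\gamma$, every operation starts from a safe frame if $\beta$ is small.

Now apply Lemma 3. The list and the starting frame are independent of $\nu$, so the size of the problem and the number of steps are as stated. The final value of $t$ is $t_k$ with $k=2^{\nu+1}$, and by (5.2) its denominator has at least $2^k$ digits.

One step of the last inversion moves $y$ parallel to $(1,t_k,0,0)$. So $t_k$ is the ratio of the changes in $y_1$ and $y_0$ between two consecutive trial solutions. Since $y$ is a fixed affine function of $b_0,\dots,b_3$, one of these solutions has a coordinate of length at least a constant times $2^k$. This exceeds $2^{2^\nu}$ for large $\nu$. ∎

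The same argument applies at the end of every pass. The lengths therefore grow exponentially with the number of steps throughout the run.

## 6. *Simulating a Turing Machine*

Theorem 1 leaves open the possibility that the extra digits are irrelevant to the course of the method. We now show that they can control it. Take $r=5$. Three numbers $\xi=(\xi_1,\xi_2,\xi_3)$ will be stored by making $f_0$ parallel to $(1,\delta\xi,0)$, with $\delta$ small. First we need a gate that tests their signs.

*Lemma 4.* For each integer $W\ge2$ there is an $\eta\in(0,\eta_0]$ with the following property. Let $\beta,\delta\in(0,\eta]$ be rational, and let $i\in\{1,2,3\}$ and $\sigma=\pm1$. Consider the gate

$$g=10^4W-y_4-\sigma\beta y_i,\qquad v=v'=(1/\delta,\,-10\sigma W,\,-10^2\sigma W,\,-10^3\sigma W,\,10^4W),$$

followed by an inversion. Apply it to an $\eta$-regular frame with $f_4=e_4$ and $f_0\parallel(1,\delta\xi,0)$, where all $|\xi_k|\le W$ and $|\xi_i|\ge1/W$.

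(a) If $\sigma\xi_i<0$, then $g$ stays basic and the frame is unchanged.

(b) If $\sigma\xi_i>0$, then $g$ becomes nonbasic, and the effect is that of replacing $f_0$ by $f_0^*$ and tilting to $\sigma\beta e_i$. This remains true with $g-\beta$ in place of $g$.

*Proof.*—Implied constants depend only on $W$. Note that $g(v)\ge20\beta$. The vector

$$\rho=v-\delta^{-1}(1,\delta\xi,0)=(0,\,v_1-\xi_1,\,v_2-\xi_2,\,v_3-\xi_3,\,v_4)$$

is bounded. It has $|\rho_1|\ge9W$ and $|\rho_{k+1}|\ge9|\rho_k|$ for $k=1,2,3$. By orthogonality $c_1,\dots,c_4$ are initially bounded, whereas $c_0$ is of order $1/\delta$. So the first step goes to the projection of $v$ on $f_0$, where

$$v-y=\rho+O(\delta),\qquad y_i=\xi_i+O(\delta),\qquad y_4=0.$$

This step is not blocked. The second step increases $y_4$ alone, and if completed would end with $g=-\sigma\beta y_i$. It is therefore blocked exactly when $\sigma\xi_i>0$. In that case it is also blocked by $g-\beta$.

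In either case we now have $v-y=(0,\rho_1,\rho_2,\rho_3,0)+O(\eta)$. The directions of all normals are within $O(\eta)$ of the axes, and remain so for the next few steps. Hence the variables $3,2,1$ are taken in that order. Each step reduces its own coordinate of $v-y$ to $O(\eta)$ and changes the others by $O(\eta)$.

In case (a) we have $y_4=v_4$ and $\sigma y_i\le-1/W+O(\eta)$ throughout these steps, so none is blocked. Each normal has been inverted once, and the final inversion restores the frame.

In case (b) put $a=e_4+\sigma\beta e_i$. Variable 0, which is now $f_0^*\cdot(y-v)$, must be eligible at this point. Otherwise $y$ would be the point of the blocking hyperplane nearest to $v$, and $y-v$ would be a nonzero multiple of $a$. The variable could not then vanish, since $f_0\cdot a\ne0$. Thus the variables are replaced in the order $3,2,1,0$. The restricted variable is positive at $v$, so it is next increased. The normals are now computed exactly as in Lemma 1(b). ∎

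*Theorem 2.* The following problem is EXPTIME-hard under polynomial-time many-one reductions, even when the quadratic part has rank 5. Given a convex quadratic problem, a basic feasible solution and a restricted variable $\varphi$, decide whether $\varphi$ is positive in the optimal solution returned by Beale's method with the largest-coefficient rule.

*Proof.*—Take any language in EXPTIME. It is recognized by a deterministic machine with one two-way infinite tape, states $0,\dots,m_1-1$ and symbols $0,\dots,m_2-1$, where 0 is the blank. We arrange that the machine moves at every step, never stops, and never leaves the accepting state $m_1-1$. An accepted input reaches this state within $2^\nu$ steps, where $\nu$ is polynomial in its length.

Put $A=m_1m_2^2-1$ and $W=20(A+3)^2$, and take $\eta$ from Lemma 4. Then take a sufficiently small positive rational $\beta$, put $\lambda=1+\beta^2$, and let $B$ be a power of $\lambda^2$ with $2A+1\le B\le4A+2$. Finally put $\delta=2^{-\nu}\delta_0$, with $\delta_0$ a sufficiently small positive rational constant. Of these quantities only $\delta$ depends on the input.

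*Storage.* Let $V(\xi)$ be the $4\times4$ matrix with columns $(1,\delta\xi),e_1,e_2,e_3$. We say that the frame $[X]$ *stores* $\xi$ if

$$X=V(\xi)\,\mathrm{diag}(\alpha_0,\dots,\alpha_3),\qquad \alpha_k>0,$$

and we call $\max|\log\alpha_k|$ its *drift*. The orthogonalized columns of $V(\xi)$ have lengths $1+O(\delta^2)$. So an inversion preserves $\xi$ exactly, and replaces each $\alpha_k$ by $(1+O(\delta^2))/\alpha_k$.

The replacement of $f_0$ by $f_0^*$ in Lemma 4(b) does the same to $\alpha_0$ alone. It commutes with multiplication of $X$ on the left, and we suppress it in what follows. A test then takes $[X]$ to $[G_p^{-1}X]_p$, where $p=\sigma\beta e_i$ if $\sigma\xi_i>0$ and $p=0$ otherwise. This requires only that the frame be regular and that the first column of $X$ be parallel to $(1,\delta\xi)$, with $\xi$ as in Lemma 4.

Let $H_i^-$ be the test with $\sigma=1$, followed by a tilt to 0. Let $H_i^+$ be multiplication by $G_{\beta e_i}$, followed by the test with $\sigma=-1$ and a tilt to 0. Then $H_i^\pm$ multiplies row $i$ of $X$ by $\lambda^{\pm1}$ if $\xi_i>0$, and does nothing if $\xi_i<0$.

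*Arithmetic.* Each of the following operations is performed exactly by boundedly many gates, and increases the drift by at most $O(\delta^2)$.

(i) *Add a rational constant $c$ to $\xi_j$, where $|c|\le W$.* Use Lemma 2 with $q=\beta e_j$ and $p=(c\delta/\beta)e_0$.

(ii) *Multiply $\xi_j$ by $\lambda^{\pm2}$ if it is positive, and leave it alone if it is negative.* Use $H_j^\pm$, an inversion, and $H_j^\pm$ again. The two factors reinforce each other in $\xi_j$ and cancel in $\alpha_j$.

(iii) *Given that $|\xi_i|\ge\frac14$, add $c$ to $\xi_j$ if and only if $\xi_i>0$, where $j\ne i$ and $|c|\le\beta^2/8$.* For $|\gamma|\le\beta^2$ let $U(\gamma)$ consist of $H_i^+$, the test of $\xi_i$ with $\sigma=1$, a tilt to $q=(\gamma/\beta)e_j$, a tilt to 0, and multiplication by $G_q$. By (3.1) it multiplies $X$ by $I+\gamma e_je_i^T$ if $\xi_i>0$, and does nothing if $\xi_i<0$. Now apply $U(8c)$, subtract $\frac18$ from $\xi_i$, apply $U(-8c)$, and add $\frac18$ to $\xi_i$. The sign of $\xi_i$ never changes. The product of the four matrices is $I+c\delta e_je_0^T$ in the positive case and $I$ in the negative case.

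*Stacks.* A stack of symbols $a_1,a_2,\dots$ from $\{0,\dots,A\}$, almost all zero, is represented by $\sum a_kB^{1-k}$. This lies in $[a_1,a_1+\frac12]$. Let each $\xi_i$ represent a stack, with top symbol $\mathrm{top}_i$.

The number $\xi_i-k+\frac14$ has absolute value at least $\frac14$, and is positive just when $\mathrm{top}_i\ge k$. So (i) and repetitions of (iii), for $k=1,\dots,A$, allow us to add a prescribed rational function $\psi(\mathrm{top}_i)$ of the top symbol to $\xi_j$, for $j\ne i$.

We can also multiply $\xi_j$ by $B^{\pm1}$ just when $\mathrm{top}_i$ lies in a prescribed set. To do so, add 1 to $\xi_j$ in those cases and $-(A+2)$ in the others, repeat (ii), and then add $-B^{\pm1}$ or $A+2$ respectively.

Consequently we can push on stack $j$ a symbol, or nothing, according to $\mathrm{top}_i$. We can also pop stack $j$ whenever its top is determined by $\mathrm{top}_i$. Only functions with $|\psi|\le4A+2$ are needed. All intermediate values are at most $W$ in absolute value, and all tested values are at least $\min(\frac18,1/B)\ge1/W$ in absolute value.

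*A step of the machine.* Stack 1 holds the tape to the left of the head, and stack 2 the scanned symbol and the tape to its right. The top of stack 3 is the state. Add $m_1\mathrm{top}_2+m_1m_2\mathrm{top}_1$ to $\xi_3$, so that $\mathrm{top}_3$ records the state and both symbols, and pop stacks 1 and 2.

For a move to the right, push the old left symbol and then the written symbol on stack 1. For a move to the left, push the written symbol and then the old left symbol on stack 2. Finally push the new state on stack 1, push a copy of it on stack 3, and pop stack 1.

After this step, subtract $m_1-\frac54$ from $\xi_3$, apply $U(0)$ with $i=3$, and add $m_1-\frac54$ back. This does not change $\xi$. Call the test with $\sigma=1$ in this $U(0)$ the *marked* gate. Its restricted variable becomes nonbasic just when the machine is in the accepting state.

Close the list, and apply Lemma 3 with $F=[V(\xi)]$ for the initial configuration $\xi$. The number of gates is independent of the input. The drift after all $2^\nu$ passes is therefore $O(2^\nu\delta^2)=O(\delta_0^2)$, and the directions in a storing frame are within $O(\delta)$ of the axes. So by induction every operation starts from a safe frame, and the simulation is exact.

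*The answer.* Add restricted variables with $\varphi+\bar\varphi=\beta/2$, and subtract $2\varphi$ from the right-hand sides for $x_k$ and $\bar x_k$ in (4.1), where $k$ is the marked gate. Let $\varphi$ be initially nonbasic and have the smallest subscript. Choose $\varepsilon$ and $K$ in Lemma 3 to allow for $g_k-\beta$ as well as $g_k$.

While $x_k$ and $\bar x_k$ are basic, the nonbasic member of the new pair has derivative zero. Suppose that $x_k$, say, becomes nonbasic for the first time. In the ensuing standard form its derivative is $\mu<0$ and that of $\varphi$ is $2\mu$, so $\varphi$ is taken. This moves $y$ along the line that $x_k$ would have used. Since $g_k(v_k)\ge20\beta$, the step is blocked by $\bar\varphi$. The vector from $y$ to the target is still normal to the constraint, so the form is still standard. Then $x_k$ is increased, and the gate has its usual output.

From then on the marked gate has $g_k-\beta$ in place of $g_k$. It is always in case (b) of Lemma 4, because the machine stays in the accepting state. In every later standard form the derivative for $\bar\varphi$ is zero or positive, so $\bar\varphi$ stays nonbasic. The final value of $\varphi$ is thus $\beta/2$ if the input is accepted and 0 otherwise. The whole problem is constructed in polynomial time. ∎

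An optimal solution of a convex quadratic problem can be found in polynomial time (Kozlov, Tarasov & Khachiyan, 1980). By Theorem 2 and the time hierarchy theorem, the particular one that Beale's method returns cannot, and this conclusion needs no unproved hypothesis. Further, unless PSPACE = EXPTIME, no rounding or recoding of the tableau can reproduce that solution in polynomial space.

## 7. *Upper Bounds*

Let $L$ be the total length of the initial tableau, with degeneracy treated by perturbation as in Beale's paper. His termination proof shows that no set of nonbasic restricted variables occurs in two standard forms, and that at most $1+N(N+1)/2$ steps separate successive standard forms. So the number of steps is at most $n^22^n$.

The example of Section 5 depends on varying the order in which the free variables are replaced. For comparison, define the *sweeping* variant as follows. Each new nonbasic variable occupies the column of the one it replaces. After a blocked step, all the free columns are taken from left to right, beginning afresh if another step is blocked. A free variable with $c_p=0$ is replaced like the others, by a step of length zero. Restricted variables may be chosen by any rule.

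This variant is well defined. Write $C=x^TQx+2q^Tx+\text{constant}$ in the initial nonbasic variables. Every free variable has the form $d^T(Qx+q)$, and so is constant along the kernel of $Q$. Hence $Q$ is positive definite on the span of the directions of steps in free variables, and in particular $c_{pp}>0$ for such a step. Property (2.1) and the bound on the number of steps continue to hold.

*Theorem 3.* (a) Under any pivot rule, the entries of the tableau after $T\ge1$ steps have length at most $2^{O(T)}L$. They therefore never have length more than $2^{2^{n+O(\log n)}}L$.

(b) In the sweeping variant they have length at most $(3T)^{N+1}L^{O(1)}$, and so never more than $2^{O(n^2)}L^{O(1)}$.

*Proof.*—By Beale's formulae (3.4) and (3.7), each new entry is one of a fixed set of rational functions of boundedly many old entries. A step therefore multiplies the greatest length by at most a constant, which proves (a).

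For (b), let $h(U)$ be the logarithm of the determinant of the lattice $U\cap\mathbb Z^N$, for a rational subspace $U$. We use the standard facts (Schmidt, 1991, Chapter I) that $h(U^\perp)=h(U)$, and that $h(U+U')$ and $h(U\cap U')$ are each at most $h(U)+h(U')$. If $Q$ is injective on $U$, then $h(QU)\le h(U)+L^{O(1)}$, as one sees by clearing the denominators of $Q$ and applying it to a lattice basis.

Let $d_k$ be the direction of a step in the $k$th column. Let $D_j$ be the span of the $d_k$ for the free columns $k\le j$, and put $h_j=h(D_j)$. Consider a step in column $p$, along the line $\ell=\mathbb Rd_p$. By (2.1),

$$\ell=U'\cap(QU)^\perp,$$

where $(U,U')=(D_{p-1},D_p)$ if $z_p$ is free, and $(U,U')=(D_N,D_N+\ell)$ if it is restricted. In the first case $h(\ell)\le h_{p-1}+h_p+L^{O(1)}$. In the second, both subspaces are defined by holding certain restricted variables constant, so $h(\ell)\le L^{O(1)}$.

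The step adds multiples of $d_p$ to the other $d_k$, and rescales $d_p$. If it is unblocked, the multiples are zero for the free columns $k<p$, by (2.1). So $D_j$ is unchanged for $j<p$, and becomes $D_j+\ell$ for $j\ge p$. If the step is blocked by a variable with gradient $a$, then $D_j$ becomes $(D_j+\ell)\cap a^\perp$.

When $z_p$ is free, $D_j+\ell$ equals $D_j$ for $j\ge p$, and equals $D_p$ for $j=p-1$. It follows in all cases that a step increases $h_j$ by at most

$$2\max_{k>j}h_k+L',$$

where $L'=L^{O(1)}$ and an empty maximum is zero. Initially every $h_j=0$. Downward induction on $j$ gives $h_j\le(3T)^{N-j+1}L'$ during the first $T$ steps.

Every line $\ell$ used thus contains a nonzero integer vector $\hat d$ with entries of length at most $(3T)^NL^{O(1)}$. Write each nonbasic variable as $\kappa\hat z$, where $\kappa$ is a scalar and $\hat z$ is either a restricted variable or one of the functions $\hat d^T(Qx+q)$. A free variable that replaces $\kappa\hat z$ after a step along $\hat d$ has the scalar $\pm1/(\kappa\,\nabla\hat z\cdot\hat d)$. So the lengths of the scalars grow by at most $(3T)^NL^{O(1)}$ at each step.

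All coefficients of the nonbasic variables therefore have length at most $(3T)^{N+1}L^{O(1)}$. The tableau is obtained from them by solving linear equations and substituting, which costs only a further factor $L^{O(1)}$. ∎

Theorems 1 and 3(a) together show that, for data of length polynomial in $n$, the greatest number of digits that the largest-coefficient rule can produce is $2^{2^{\Theta(n)}}$.

## References

ADLER, I., PAPADIMITRIOU, C. & RUBINSTEIN, A. (2014), "On simplex pivoting rules and complexity theory", *Proc. IPCO*; arXiv:1404.3320.

BEALE, E. M. L. (1955), "On minimizing a convex function subject to linear inequalities", *J. R. Statist. Soc.* B, **17**, 173–184.

DE LOERA, J. A., HADDOCK, J. & RADEMACHER, L. (2020), "The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential", *SIAM J. Comput.*, **49**; arXiv:1710.02608.

DISSER, Y. & MOSIS, N. (2026), "Wolfe's minimum-norm-point method generalizes the simplex method", arXiv:2611.12680.

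DISSER, Y. & SKUTELLA, M. (2015), "The simplex algorithm is NP-mighty", *Proc. SODA*.

EDMONDS, J. (1967), "Systems of distinct representatives and linear algebra", *J. Res. Nat. Bur. Standards*, **71B**, 241–245.

FEARNLEY, J. & SAVANI, R. (2015), "The complexity of the simplex method", *Proc. STOC*; arXiv:1404.0605.

KLEE, V. & MINTY, G. J. (1972), "How good is the simplex algorithm?", pp. 159–175 of *Inequalities III*. Ed. O. Shisha. New York: Academic Press.

KOIRAN, P., COSNARD, M. & GARZON, M. (1994), "Computability with low-dimensional dynamical systems", *Theoret. Comput. Sci.*, **132**, 113–128.

KOZLOV, M. K., TARASOV, S. P. & KHACHIYAN, L. G. (1980), "The polynomial solvability of convex quadratic programming", *USSR Comput. Math. and Math. Phys.*, **20** (5), 223–228.

LAND, A. H. & MORTON, G. (1973), "An inverse-basis method for Beale's quadratic programming algorithm", *Management Science*, **19**, 510–516.

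MOORE, C. (1990), "Unpredictability and undecidability in dynamical systems", *Phys. Rev. Lett.*, **64**, 2354–2357.

PATAKI, G. & TOUZOV, A. (2021), "How do exponential size solutions arise in semidefinite programming?", arXiv:2103.00041.

SCHMIDT, W. M. (1991), *Diophantine Approximations and Diophantine Equations*. Lecture Notes in Mathematics 1467. Berlin: Springer.

VAN DE PANNE, C. & WHINSTON, A. (1966), "A comparison of two methods for quadratic programming", *Operations Research*, **14**, 422–441.
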